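# Sharp limits on the number of steps for uniform consistency of the Forward Search estimator of multivariate location and scatter

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the multivariate normal model, the Forward Search is known to preserve the strong consistency of its initial estimator over finitely many steps. We determine how many steps are possible. Let the dimension $v\ge2$ be fixed, let the steps have equal size, and let the initial subset have size $O(n^{4/(v+4)})$. With $o\{(n/\log\log n)^{(v+2)/(v+4)}\}$ steps, every strongly consistent start gives estimators that are strongly consistent uniformly along the search. With a number of steps of that order or larger, uniform strong consistency fails even from the true parameters. If one observation is added at a time, the largest error of the log-scatter matrix is almost surely unbounded in $n$, whatever the start. These failures occur while the fitting subset is still a vanishing fraction of the sample.

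*AMS subject classifications:* 62H12, 62F12, 62F35, 60F15

*Keywords:* Elliptical truncation; Forward Search; Iterated logarithm; Multivariate trimming; Step size; Uniform consistency

## 1. Introduction

The Forward Search (FS) examines a data set by fitting a model to subsets of increasing size [1]. It begins with $m^*$ observations, usually very few. At each step the sample is ranked by distance from the current fit, and the model is refitted to the closest observations, $h$ more than before. The analyst then plots the whole sequence of fits. The customary step size is $h=1$, although larger batches are used with large samples [13].

Cerioli, Farcomeni and Riani [3] showed that, at the multivariate normal model, strong consistency passes from one step to the next. They need no rate for the initial estimator, but they allow only finitely many steps, each using a positive fraction of the sample. Tests based on a fixed step are studied in [4]. In regression, Johansen and Nielsen [7] treat $h=1$ and obtain uniform expansions, with the subset fraction again bounded away from zero. Their argument rests on a contraction that disappears as this fraction tends to zero. These results do not say whether a search that starts from a small subset and takes many steps remains consistent along its whole path.

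We answer this question under the model
$$M_0:\quad y_1,y_2,\ldots\ \text{independent } N_v(\mu,\Sigma),\qquad v\ge2\text{ fixed}.$$
Let $m^*\ge v+1$ and $h\ge1$ be nonrandom integers, possibly depending on $n$, with $m^*+h\le n$. Put
$$m_j=m^*+jh,\qquad \gamma_j=m_j/n,\qquad j=1,\ldots,J=\lfloor (n-m^*)/h\rfloor .$$
A *start* is a pair $(\hat\mu_0,\hat\Sigma_0)$, with $\hat\Sigma_0$ positive definite, which may depend on the data. At step $j$, let $E_j$ be the smallest ellipsoid
$$\{y:(y-\hat\mu_{j-1})'\hat\Sigma_{j-1}^{-1}(y-\hat\mu_{j-1})\le t\}$$
containing at least $m_j$ observations. Let $W_j$, $\hat\mu_j$ and $S_j$ be the number, mean and covariance matrix (with divisor $W_j$) of the observations in $E_j$. As in [3],
$$\hat\Sigma_j=c_{\gamma_j}S_j,\qquad c_\gamma=\gamma/F_{v+2}\{F_v^{-1}(\gamma)\},\qquad c_1=1,$$
where $F_v$ is the $\chi^2_v$ distribution function. By affine equivariance we take $\mu=0$ and $\Sigma=I$. The search is *uniformly consistent* if
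$$\Delta_n=\max_{1\le j\le J}\big(\|\hat\mu_j\|+\|\log\hat\Sigma_j\|\big)\to0 ,$$
where $\|\cdot\|$ is the Euclidean norm of a vector or matrix. For bounded $J$, this is just consistency at each step.

Our results are expressed through
$$L=\log\log n,\quad N=n^{4/(v+4)},\quad M=\max\{m^*,(n^2h^v)^{1/(v+2)}\},\quad \rho=\frac{(n/M)^{2/v}}{\sqrt M}.\tag{1}$$
Heuristically, a step with $m$ observations removes a fraction of order $(m/n)^{2/v}$ of the previous error and adds a shape error of order $m^{-1/2}$. Neighboring steps reuse the same observations, so their errors add up instead of averaging out. The total is largest near $m=M$, where its order is $\rho$.

We prove that $\rho^2L\to0$ gives uniform strong consistency from every strongly consistent start. If $\liminf\rho^2L>0$, it fails even from the true parameters. When $m^*=O(N)$, the finite number of steps in [3] can therefore be replaced by
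$$J=o\big\{(n/\log\log n)^{(v+2)/(v+4)}\big\},$$
and $o$ cannot be replaced by $O$. We also show that, for $m^*=O(N)$ and $h=o(\sqrt N/\log n)$, no start gives uniform consistency, even in probability.

Several ideas are borrowed. The linearization of a trimming step is related to [8], and its use as a contraction follows [7]. The scale $N$ is familiar from nearest neighbor density estimation [9]. To avoid a rate assumption on the start we use a counting argument from the theory of greedy lattice animals [5]. The result for arbitrary starts adapts the determinant inequality of Rousseeuw and Van Driessen [11].

Section 2 studies one step. Section 3 gives matching upper and lower bounds for many steps. Section 4 treats arbitrary starts and derives the thresholds, and Section 5 discusses open issues.

## 2. Case 1: a single step

Write $P$ for the $N_v(0,I)$ law, $\phi$ for its density, and
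$$\nu_n(f)=\sum_{i\le n}\{f(y_i)-Pf\},\qquad r_j=\gamma_j^{1/v}.$$
The positive constants $C$ and $\kappa$ may change from line to line, and $\asymp$ denotes equality up to such constants. The traceless part of a matrix $B$ is $B^\circ$. We describe the state of the search by
$$A_j=(\log\hat\Sigma_j)^\circ,\qquad \theta_j=(\hat\mu_j,A_j),\qquad |\theta_j|=\|\hat\mu_j\|+\|A_j\|.$$
Up to constants, $\|A_j\|$ is the log condition number used as an error measure in [3].

Almost surely the data are in general position and no ellipsoid has more than $v(v+3)/2$ observations on its boundary. Hence $S_j$ is nonsingular and $0\le W_j-m_j\le C$. The relative Vapnik–Chervonenkis inequality [16] gives, almost surely for large $n$,
$$|\nu_n(1_E)|\le C\{\sqrt{nP(E)\log n}+\log n\}$$
for all ellipsoids $E$. Consequently, almost surely,
$$\#\{i\le n:y_i\in E\}/\{nP(E)\}\to1\tag{2}$$
uniformly over ellipsoids containing at least $(\log n)^2$ observations.

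For $\theta=(z,A)$, with $A$ symmetric and traceless, let
$$E(\theta,t)=\{y:(y-z)'e^{-A}(y-z)\le t\},\qquad \bar t=\min(t,1).$$
Let $z^+$ and $S^+$ be the mean and covariance of $P$ conditioned on this set, and let $A^+=(\log S^+)^\circ$. The functions $\alpha=F_{v+2}/F_v$ and $\beta=F_{v+4}/F_{v+2}$ take values in $(0,1]$, and both are $\asymp\bar t$.

**Lemma 1.** *Uniformly in $t>0$ and in sufficiently small $|\theta|$,*
$$P\{E(\theta,t)\}=F_v(t)\{1+O(|\theta|)\},\qquad S^+=\alpha(t)\{I+O(|\theta|)\},$$
$$z^+=\{1-\alpha(t)\}z+O(\bar t\,\|z\|\,|\theta|),\qquad A^+=\{1-\beta(t)\}A+O(\bar t\,|\theta|^2).$$

**Proof.** Write $y=z+e^{A/2}x$. The conditional density of $x$ is proportional to $\exp(-z'e^{A/2}x-x'e^Ax/2)$ on $\|x\|^2\le t$. For $t\ge1$ the relevant integrals and their first two $\theta$-derivatives are uniformly bounded, while the normalizing constant and the covariance are bounded below.

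For $t\le1$ put $x=\sqrt t\,u$. By the symmetry of the unit ball, $P\{E(\theta,t)\}/F_v(t)$, $\mathrm E(u)/\sqrt t$ and $\mathrm{Var}(u)$ are smooth in $(\theta,t)$ up to $t=0$, where $\mathrm{Var}(u)=I/(v+2)$. This gives the first two statements. It also shows that, for all $t$, $(z^+-z,A^+-A)/\bar t$ has bounded second $\theta$-derivatives.

At $\theta=0$, the formulae for elliptical truncation [12] give $\mathrm E(xx')=\alpha I$ and $\mathrm E\{xx'(x'Ax)\}=2\alpha\beta A$. To first order, therefore, $\mathrm E(x)=-\alpha z$ and $\mathrm{Var}(x)=\alpha(I-\beta A)$. Taylor's formula, with the fact that $z^+=0$ whenever $z=0$, completes the proof. □

For $E=E(\theta,t)$, let $\mathcal F_E$ consist of the functions
$$p\{\bar t^{-1/2}e^{-A/2}(y-z)\}\,1_E(y),$$
where $p$ is a monomial of degree at most two. Write $E_j=E(\theta_{j-1},t_j)$, and measure the sampling error of step $j$ by
$$\zeta_j=m_j^{-1}\max_{f\in\mathcal F_{E_j}}|\nu_n(f)| .$$

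**Lemma 2.** *There is $\delta_0\in(0,1)$ such that, almost surely for large $n$, the following holds. If $m_j\ge(\log n)^2$, $|\theta_{j-1}|\le\delta_0$ and $\zeta_j\le\delta_0$, then*
$$|\theta_j|\le(1-\kappa r_j^2)|\theta_{j-1}|+C\zeta_j,\tag{3}$$
$$\|\hat\mu_j\|\le(1-\kappa r_j^2)\|\hat\mu_{j-1}\|+Cr_j\zeta_j,\tag{4}$$
$$\|\hat\mu_j-\hat\mu_{j-1}\|\le Cr_j^2\|\hat\mu_{j-1}\|+Cr_j\zeta_j,\tag{5}$$
*and $S_j=\alpha(t_j)\{I+O(|\theta_{j-1}|+\zeta_j)\}$.*

**Proof.** By (2) and Lemma 1, $F_v(t_j)\asymp\gamma_j$, so $\bar t_j\asymp r_j^2$. This part does not use the bound on $\zeta_j$. In the coordinates defining $\mathcal F_{E_j}$, the conditional population moments are bounded and the covariance is bounded below. The sample moments differ from them by $O(\zeta_j)$. Hence
$$\hat\mu_j=z^++O(r_j\zeta_j),\qquad S_j=S^++O(r_j^2\zeta_j),\qquad A_j=A^++O(\zeta_j).$$
Apply Lemma 1 with $\delta_0$ small. □

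We use three standard facts to control $\zeta_j$. The last two apply because quadratic polynomials multiplied by indicators of ellipsoids form a VC-subgraph class.

First, suppose that $|f|\le C$ and $nPf^2\le V$ on a class $\mathcal G$. Talagrand's inequality [2] and the maximal inequality of [10] give, with probability at least $1-9e^{-x}$,
$$\max_{n'\le n}\sup_{\mathcal G}|\nu_{n'}|\le C\big(\mathrm E\sup_{\mathcal G}|\nu_n|+\sqrt{Vx}+x\big).\tag{6}$$

Second, let $\mathcal G$ consist of members of classes $\mathcal F_{E(\theta,t)}$ with $t\le1$, or of differences of two such functions. Suppose that they vanish outside a common set of probability at most $Cm/n$ and satisfy $nPf^2\le C\eta m$, where $1\le m\le n$ and $0<\eta\le1$. Then [15, Theorem 2.1] gives
$$\mathrm E\sup_{\mathcal G}|\nu_n|\le C\big\{\sqrt{\eta m\log(2/\eta)}+\log(2/\eta)\big\}.\tag{7}$$

Third, the union of all $\mathcal F_{E(\theta,t)}$ with $|\theta|\le\delta_0$ has envelope $C(1+\|y\|^2)$. It is a Donsker class and obeys the law of the iterated logarithm [6]. Over this class,
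$$\sup|\nu_n|=O_P(\sqrt n),\qquad \sup|\nu_n|\le C\sqrt{nL}\quad\text{a.s. for large }n.\tag{8}$$

A consistent start may place the first ellipsoid many of its own diameters away from $\mu$, at a data-dependent position. Bounding $\zeta_j$ over all positions would cost a factor $\sqrt{\log n}$, which is too much for a sharp result. We therefore bound the error summed along a path.

Let $\bar n$ be the power of two with $n\le\bar n<2n$. For an integer $k$ with $(\log\bar n)^2/4\le2^k\le\bar n$, put $R_k=(2^k/\bar n)^{1/v}$ and partition $\mathbb R^v$ by a grid of cubes of side $R_k$. For a cube $Q$ meeting the unit ball, let
$$X_Q=2^{-k/2}\sup\{|\nu_n(f)|:f\in\mathcal F_{E(\theta,t)},\ z\in Q,\ \|A\|\le1,\ t\le\min(1,C_0R_k^2)\}.$$
By the first line of the proof of Lemma 2, we can fix $C_0$ so that $\zeta_j\le2^{-k/2}X_Q$ whenever $R_k$ is small, $2^k\le m_j<2^{k+1}$, $m_j\ge(\log n)^2$, $|\theta_{j-1}|\le\delta_0$ and $\hat\mu_{j-1}\in Q$. Two cubes are adjacent if their closures meet.

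**Lemma 3.** *Fix an integer $0\le k_0\le\log_2\bar n$ and $1\le\lambda\le\sqrt{\log\bar n}$. With probability at least $1-Ce^{-\lambda^2}$, the following holds for all $n\in(\bar n/2,\bar n]$ and all $k$ as above. Every connected set $\mathcal A$ of $s$ such cubes, at distance $bR_k$ from the origin, satisfies*
$$\sum_{Q\in\mathcal A}X_Q\le C\sqrt{s\{s+\lambda^2+|k-k_0|+\log(2+b)\}}.\tag{9}$$

**Proof.** See the Appendix. □

## 3. Case 2: a growing number of steps

As in [3], we impose no rate on the start.

**Assumption 1.** $\hat\mu_0\to\mu$ and $\hat\Sigma_0\to\Sigma$ almost surely.

**Theorem 1.** *Assume $M_0$.*

*(a) If $\rho^2L\to0$ and Assumption 1 holds, then almost surely $\Delta_n\to0$ and, for large $n$,*
$$\max_j|\theta_j|\le|\theta_0|+C\rho\sqrt L .$$

*(b) If $\rho\to0$ and the start is weakly consistent, then $\Delta_n\to0$ in probability and $\max_j|\theta_j|\le|\theta_0|+O_P(\rho)$.*

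**Proof.** Since $\rho\to0$, we have $m_1\ge\sqrt N$ for large $n$. Put $k_0=\lfloor\log_2M\rfloor$. For (a), take $\lambda^2=3\log\log\bar n$. The exceptional probabilities in Lemma 3 are then summable over all pairs $(\bar n,k_0)$. For (b), take $\lambda$ to be an arbitrarily large constant. In both cases $\lambda\rho\to0$, and we may assume that (9) holds, that the supremum in (8) is at most $C\lambda\sqrt n$, and that $|\theta_0|\le\delta_0/2$.

*Blocks and epochs.* Block $k$ consists of the steps with $2^k\le m_j<2^{k+1}$. Fix a small constant $\tau_0$. For a nonempty block put
$$R=R_k,\qquad d=|k-k_0|,\qquad \tau=\tau_02^{-(1+2/v)(k_0-k)_+},\qquad \ell=\lceil\tau/R^2\rceil .$$
Divide the block into consecutive *epochs* of $\ell$ steps, the last possibly shorter.

If $k\ge k_0$, then $\tau/R^2\ge\tau_0$. If $k<k_0$, then $m^*<M$, so $h=M(M/n)^{2/v}$ and $\tau/R^2\asymp2^k/h>1/2$. In this second case the block has a bounded number of epochs. In both cases
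$$\tau\le\ell R^2\le C\tau,\qquad \ell\,2^{-k/2}\le C\rho\,2^{-d/2}.\tag{10}$$

Put $\varepsilon_k=\lambda\rho\,2^{-d/2}\sqrt{1+d}$, which tends to zero uniformly in $k$. We claim that, if $|\theta_i|\le\delta_0$ for all $i<j$, then for every epoch of block $k$
$$\sum_{i\text{ in the epoch},\ i\le j}\zeta_i\le C\varepsilon_k.\tag{11}$$

*Proof of (11).* If $R^2>\tau_0$, then $\ell=1$ and $2^k\asymp n$, so (11) follows from (8) and (10). Suppose that $R^2\le\tau_0$, so that $\ell R^2\le2\tau_0$. Put $b_i=\|\hat\mu_{i-1}\|/R$, and let $b$ be its value at the first step of the epoch. Inequality (9) for a single cube gives
$$\zeta_i\le C2^{-k/2}\sqrt{\lambda^2+d+\log(2+b_i)}\le C(\varepsilon_k/\ell)\sqrt{\log(2+b_i)}.\tag{12}$$
The middle term tends to zero uniformly, so Lemma 2 applies. By (5),
$$|b_{i+1}-b_i|\le\{CR^2+o(1/\ell)\}(2+b_i),$$
where $C$ does not depend on $\tau_0$. For small $\tau_0$, it follows that $2+b_i$ stays within a factor two of $2+b$ during the epoch.

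If $b\le\tau^{-2}$, then $\log(2+b_i)\le C(1+d)$. The first bound in (12) and (10) then give (11).

If $b>\tau^{-2}$, then $\log(2+b)\le C\sqrt b\le C\tau b$, and (12) gives $\zeta_i=o(R^2b)$. By (4) and (5),
$$\kappa R^2b\le b_i-b_{i+1}\le\|\hat\mu_i-\hat\mu_{i-1}\|/R\le CR^2b.$$
The polygonal path through the centers $\hat\mu_{i-1}$ is thus covered by a connected set $\mathcal A$ of at most $C\tau b$ cubes. Since $R^2b\le1$, each cube contains at most $C/(R^2b)\le C\ell/(\tau b)$ centers. By (9),
$$\sum\zeta_i\le C2^{-k/2}\frac{\ell}{\tau b}\sum_{Q\in\mathcal A}X_Q\le C\ell\,2^{-k/2}\lambda\sqrt{1+d}\le C\varepsilon_k .$$
This proves (11).

*Summation.* Iterating (3) gives
$$|\theta_j|\le|\theta_0|+C\sum_{i\le j}\zeta_i\prod_{i<l\le j}(1-\kappa r_l^2).$$
A block with $k<k_0$ contributes at most $C\varepsilon_k$, because it has boundedly many epochs. The same is true for $k\ge k_0$, because each complete epoch then multiplies earlier contributions by at most $e^{-\kappa\tau_0}$. As $\sum_k\varepsilon_k\le C\lambda\rho$, we obtain
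$$|\theta_j|\le|\theta_0|+C\lambda\rho<\delta_0 .$$
By induction this holds for all $j$, which proves the stated bounds.

It remains to control the scale. Put $q_j=F_v^{-1}(\gamma_j)$. By (2) and Lemmas 1 and 2, uniformly in $j$,
$$\hat\Sigma_j=\frac{\alpha(t_j)}{\alpha(q_j)}\{I+o(1)\},\qquad \frac{F_v(t_j)}{F_v(q_j)}\to1 .$$
Now $\log\alpha$ is a uniformly continuous function of $\log F_v$, because $\alpha(\infty)=1$ and $\alpha/F_v^{2/v}$ has a positive limit at zero. Hence $\Delta_n\to0$ in the required sense. □

Both rates are attained in the ideal case where the search starts from the true parameters.

**Theorem 2.** *Assume $M_0$, $(\hat\mu_0,\hat\Sigma_0)=(\mu,\Sigma)$ and $(\log n)^2\le m^*+h=o(n)$. There is $\kappa>0$, depending only on $v$, such that*
$$\text{(a)}\quad\limsup_n\frac{\max_j\|A_j\|}{\min(1,\rho\sqrt L)}\ge\kappa\quad\text{a.s.},$$
$$\text{(b)}\quad\liminf_n\Pr\Big\{\max_j\|A_j\|\ge\kappa\min(1,\rho)\Big\}>0 .$$

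**Proof.** Let $j_0$ be the largest $j$ with $jr_j^2\le1$. As $m_j\le jm_1$, we have $r_{j_0}^{v+2}\le m_1/n\to0$. Thus $j_0<J$ for large $n$, and $j_0r_{j_0}^2\asymp1$. Substituting in $m_{j_0}=m^*+j_0h$ gives $m_{j_0}\asymp M$, and so $j_0/\sqrt{m_{j_0}}\asymp\rho$.

Fix a small $\delta>0$ and let $1\le\lambda\le\sqrt L$. Let $\ell$ be the largest $j\le j_0$ with $\lambda j/\sqrt{m_j}\le\delta$, which exists for large $n$. Put $m=m_\ell$ and $\sigma=\lambda\ell/\sqrt m$. Since $j/\sqrt{m_j}$ at most doubles in one step,
$$\kappa\min(\delta,\lambda\rho)\le\sigma\le\delta,\qquad \ell r_\ell^2\le1,\qquad r_\ell\to0.\tag{13}$$

We first locate the ellipsoids up to step $\ell$. Work on the event of Lemma 3 with $k_0=\lfloor\log_2m\rfloor$. Put $e_0=0$ and $e_j=|\theta_j|+\|\hat\mu_j\|/r_j$. If $j\le\ell$ and $e_{j-1}\le\delta_0$, then (9) and $m_j\ge jm/\ell$ give
$$\zeta_j\le C\lambda m_j^{-1/2}(m/m_j)^{1/4}\le C(\sigma/\ell)(\ell/j)^{3/4}.$$
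By (3) and (4), $e_j\le e_{j-1}+C\zeta_j$. For small $\delta$, induction yields $e_j\le C\sigma$ for all $j\le\ell$.

Now take $\ell/2<j\le\ell$, so that $m_j\ge m/2$ and $\zeta_j\le C\sigma/\ell$. Put
$$u=t_j^{-1/2}e^{-A_{j-1}/2}(y-\hat\mu_{j-1}),\qquad f_j=u^{(1)}u^{(2)}1_{E_j},$$
where superscripts denote coordinates. Let $U$ and $U^+$ be the sample and population covariances of $u$ on $E_j$. The population mean is $o(1)$ and $U^+=I/(v+2)+o(1)$. Hence
$$(U-U^+)_{12}=\nu_n(f_j)/m_j+o(\zeta_j).$$
The map $U\mapsto\{\log(e^{A_{j-1}/2}Ue^{A_{j-1}/2})\}^\circ$ sends $U$ to $A_j$ and $U^+$ to $A^+$. Between these two points its derivative is $v+2$ times the traceless projection, up to $O(\delta)$. Put $\bar A=\max_j\|A_j\|$. Bounding $A^+-A_{j-1}$ by Lemma 1, we get
$$(A_j-A_{j-1})_{12}=(v+2)\frac{\nu_n(f_j)}{m_j}+O(\delta\sigma/\ell)+O\{r_\ell^2(\bar A+\sigma^2)\}.\tag{14}$$

We next replace $f_j$ by the nonrandom function
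$$g_j=q_j^{-1}y^{(1)}y^{(2)}1\{\|y\|^2\le q_j\},\qquad q_j=F_v^{-1}(\gamma_j).$$
We have $e_{j-1}=O(\delta)$ and, by (2) and Lemma 1, $t_j/q_j=1+O(\delta)$. All the differences $f_j-g_j$ therefore belong to a nonrandom class satisfying the conditions of (7) with $\eta=\delta$. By (6) and $\lambda/\sqrt m\to0$, outside an event of probability $9e^{-\lambda^2}$ we have $|\nu_n(f_j-g_j)|\le C\delta^{1/3}\lambda\sqrt m$ for large $n$. Summing (14) and using (13) gives
$$|\nu_n(G)|\le C\bar A+C\delta^{1/3}\sigma,\qquad G=\sum_{\ell/2<j\le\ell}g_j/m_j ,\tag{15}$$
with $C$ independent of $\delta$.

Here $PG=0$, $|G|\le C\ell/m$ and $P(g_ig_j)\asymp m/n$. The standard deviation of $\nu_n(G)$ is thus $s\asymp\ell/\sqrt m=\sigma/\lambda$. Fix $\delta$ small enough. By (13) and (15), outside exceptional events of total probability $Ce^{-\lambda^2}$,
$$\nu_n(G)\ge\lambda s/4\quad\Longrightarrow\quad\bar A\ge\kappa\min(1,\lambda\rho).\tag{16}$$
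The Berry–Esseen error for $\nu_n(G)/s$ is $O(m^{-1/2})=O(1/\log n)$. For a large constant $\lambda$, the normal tail probability at $\lambda/4$ exceeds $Ce^{-\lambda^2}$. This proves (b).

For (a), take $\lambda=\sqrt L$ and $n=n_i=\lceil e^{i^2}\rceil$. The exceptional probabilities are $O(i^{-2})$. By Chebyshev's inequality, the contribution of the first $n_{i-1}$ observations to $\nu_{n_i}(G)$ exceeds $s$ in absolute value with probability at most $n_{i-1}/n_i$, which is summable. The remaining contributions are independent across $i$. By the Berry–Esseen bound, they exceed $\lambda s/2$ with probability $i^{-1/4+o(1)}$. The two Borel–Cantelli lemmas show that (16) applies infinitely often. □

## 4. Global failure of the estimators with short steps

Theorem 2 concerns one particular start. We now show that no start helps when the steps are short. The idea is to find a sampling fluctuation, of nonvanishing probability, under which the search cannot settle at any ellipsoid of moderate shape.

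Put $r=n^{-1/(v+4)}$, so that $nr^v=N=r^{-4}$. Let $\mathcal H$ be a compact set of symmetric positive-definite matrices. For $a\in\mathbb R^v$, $H\in\mathcal H$ and a monomial $p$ of degree at most two, define
$$f_{a,H,p}(x)=p(u)1\{\|u\|\le1\},\quad u=H^{-1}(x-a),\qquad \tilde\nu_n(f)=r^2\nu_n\{f(\cdot/r)\}.$$

**Lemma 4.** *Let $g$ be continuous with compact support, and let $\eta>0$. The event $\Omega_n$ that*
$$\Big|\tilde\nu_n(f_{a,H,p})-\phi(0)\int f_{a,H,p}\,g\,dx\Big|<\eta(1+\|a\|)\quad\text{for all }a,H,p$$
*satisfies $\liminf\Pr(\Omega_n)>0$. Along any fixed subsequence, $\Omega_n$ almost surely occurs infinitely often.*

**Proof.** See the Appendix. □

**Theorem 3.** *Assume $M_0$, $m^*=O(N)$ and $h=o(\sqrt N/\log n)$. For every $\Lambda<\infty$,*
$$\liminf_n\Pr\Big\{\max_{1\le j\le J}\|\log\hat\Sigma_j\|>\Lambda\ \text{ for every start}\Big\}>0 .$$
*Moreover, almost surely, $\limsup_n\max_{1\le j\le J}\|\log\hat\Sigma_j\|=\infty$ for every sequence of starts. If the conditions on $m^*$ and $h$ hold only along a subsequence, the conclusions hold along it.*

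**Proof.** Take $K\ge1$ with $m^*\le KN$, and consider the steps with $2KN\le m_j\le4KN$. For large $n$ there are at least $N/h$ of them, all with $j\ge2$. Suppose that $\|\log\hat\Sigma_j\|\le\Lambda$ for all $j\ge1$. We derive a contradiction on $\Omega_n$, for suitable nonrandom $\mathcal H$, $g$ and $\eta$. Constants may now depend on $K$ and $\Lambda$.

At these steps the eigenvalues of $S_{j-1}$ are $\asymp r^2$. By Markov's inequality, a ball of radius $Cr$ about $\hat\mu_{j-1}$ contains at least $W_{j-1}/2$ observations. By (2) this ball has probability at least $\kappa r^v$, so $\|\hat\mu_{j-1}\|\le C$. Since also $P(E_j)\asymp r^v$, we can write
$$E_j=\{r(a+Hu):\|u\|\le1\},\qquad\|a\|\le C/r,\qquad r^2H^2=TS_{j-1},$$
where $T\asymp1$ and $H$ lies in a fixed compact set $\mathcal H$.

*Choice of $g$.* Take a positive-definite $B$ such that the condition number of $I+B$ exceeds that of $H^2$ for every $H\in\mathcal H$. Put
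$$g(x)=(K_1-x'Bx/2)_+,\qquad w(u)=-a'Hu-\|Hu\|^2/2+g(a+Hu).$$
We claim that, for large $K_1$ and $u$ uniform on the unit ball,
$$\|\mathrm{Cov}(u,w)\|+\|\mathrm{Cov}(uu',w)^\circ\|\ge\kappa(1+\|a\|)\quad\text{for all }a,H.\tag{17}$$
With $x=a+Hu$, integration by parts gives
$$\mathrm{Cov}(u,w)=-\tfrac12H\,\mathrm E\big[(1-\|u\|^2)\big(x+1\{g(x)>0\}Bx\big)\big].$$
Since $a'Ba\ge0$,
$$-a'H^{-1}\mathrm{Cov}(u,w)\ge(\|a\|^2-C_1\|a\|)/(v+2),$$
where $C_1$ does not depend on $K_1$. This proves (17) for $\|a\|\ge1+2C_1$.

Choose $K_1$ so large that $g(a+Hu)>0$ on the unit ball for all smaller $\|a\|$ and all $H$. For these $a$ the function $w$ is quadratic, and
$$\mathrm{Cov}(uu',w)^\circ=-\frac{\{H(I+B)H\}^\circ}{(v+2)(v+4)} .$$
This never vanishes, by the choice of $B$. Compactness of $\mathcal H$ completes the proof of (17).

*Sample moments.* Put $\xi=r^2(1+\|a\|)$, which tends to zero uniformly. Let $\omega$ be the volume of the unit ball. We expand $\phi$ about $ra$. Note that $\phi(ra)\ge\kappa$, and that $\phi(ra)\to\phi(0)$ when $f_{a,H,p}\,g$ is not identically zero. On $\Omega_n$, for large $n$,
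$$\sum_{i\le n}f_{a,H,p}(y_i/r)=N\omega\,\phi(ra)\det H\,\big[\mathrm E\{p(u)(1+r^2w(u))\}+O(\eta\xi)\big].$$
The sample average of $p(u)$ on $E_j$ is therefore $\mathrm Ep+r^2\mathrm{Cov}(p,w)+O(\eta\xi)$. Let $\bar u$ and $U$ be the sample mean and covariance of $u$ on $E_j$. Fixing $\eta$ small and using (17), we obtain
$$W_j=N\omega\,\phi(ra)\det H\,\{1+O(\xi)\},\quad U=\frac I{v+2}+O(\xi),\quad\|\bar u\|+\|U^\circ\|\ge\kappa\xi.\tag{18}$$

*Descent.* Put $D_j=\log\det S_j-2\log W_j$, and
$$V=TU=S_{j-1}^{-1/2}S_jS_{j-1}^{-1/2},\qquad \pi_j=1-W_{j-1}/W_j=O(h/N)=o(r^2).$$
Let $d_i^2=(y_i-\hat\mu_{j-1})'S_{j-1}^{-1}(y_i-\hat\mu_{j-1})$. The observations in $E_j$ minimize $\sum(d_i^2-T)$ over all subsets of the sample. The previous subset gives the value $W_{j-1}(v-T)$. Hence
$$\operatorname{tr}V+T\|\bar u\|^2\le v+\pi_j(T-v).$$
As $V$ is bounded, $\log\det V\le\operatorname{tr}V-v-\kappa\|V-I\|^2$. Also $\log(W_j/W_{j-1})\ge\pi_j$. Writing $\Xi=\|\bar u\|+\|V-I\|$, we get
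$$D_j-D_{j-1}\le\pi_j(T-v-2)-\kappa\,\Xi^2 .$$
By (18), $\Xi\ge\kappa\xi\ge\kappa r^2$ and $|T-v-2|\le C\,\Xi$. The first term is thus $o(\Xi^2)$, and
$$D_j-D_{j-1}\le-\kappa\xi^2.\tag{19}$$

On the other hand, $\det S_j=r^{2v}(\det H)^2\det U$. So (18) gives $D_j=D^*+r^2\|a\|^2+O(\xi)$, where $D^*$ does not depend on $j$. For a large constant $C_2$,
$$Y_j:=D_j-D^*+C_2r^2\asymp r^2(1+\|a\|)^2=\xi^2/r^2 .$$
In particular $\kappa r^2\le Y_j\le C$. By (19), $Y_j\le Y_{j-1}/(1+\kappa r^2)$ for consecutive steps in our range. The range can then contain at most $Cr^{-2}\log n=C\sqrt N\log n$ steps. This contradicts $h=o(\sqrt N/\log n)$. Since $\Omega_n$ does not depend on the start, Lemma 4 gives all the conclusions. □

We can now state the thresholds.

**Corollary 1.** *Assume $M_0$.*

*(a) If $\rho^2L\to0$, then $\Delta_n\to0$ almost surely for every start satisfying Assumption 1. If $\liminf\rho^2L>0$, then the search started at the true parameters has $\limsup\Delta_n>0$ almost surely.*

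*(b) $\Delta_n\to0$ in probability for every weakly consistent start if and only if $\rho\to0$.*

*(c) If $m^*=O(N)$, then $\rho^2$ may be replaced in (a) and (b) by $J^{(v+4)/(v+2)}/n$.*

**Proof.** Sufficiency is Theorem 1. If $\liminf\rho^2L>0$, then $m^*+h\le2M=o(n)$. If $m^*+h\ge(\log n)^2$ for all large $n$, apply Theorem 2(a). Otherwise apply Theorem 3 along the subsequence where this inequality fails.

For necessity in (b), pass to a subsequence on which $\rho$ is bounded below and $m^*+h$ stays on one side of $(\log n)^2$. Then apply Theorem 3 or Theorem 2(b), whose proof is unchanged along a subsequence.

For (c), definition (1) gives
$$\rho^2=\min\big\{(N/m^*)^{(v+4)/v},\ (n^2/h^{v+4})^{1/(v+2)}\big\}.$$
When $m^*=O(N)$, the first term is bounded below and $J\asymp n/h$. □

## 5. Discussion and open issues

We have found how far the step-by-step consistency theorem of [3] extends when the number of equal steps grows. A strongly consistent start yields a uniformly strongly consistent search if
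$$\frac{h}{n^{2/(v+4)}(\log\log n)^{(v+2)/(v+4)}}+\frac{m^*}{n^{4/(v+4)}(\log\log n)^{v/(v+4)}}\to\infty .$$
If this sum stays bounded, even the true parameters are not a good enough start. If it stays bounded but diverges once the iterated logarithms are removed, the search from the true parameters is uniformly consistent in probability and not almost surely. For $v=5$, the dimension simulated in [3], and fixed $m^*$, the critical number of steps is $(n/\log\log n)^{7/9}$.

The usual choice of $h=1$ with fixed $m^*$ falls under Theorem 3. Even in arbitrarily large samples free of outliers, the early part of a forward plot of scatter can show large distortions, and better initialization does not remove them. Taking $h$ large therefore has a statistical benefit as well as a computational one. Our lower bounds come from steps with $m_j=o(n)$. They do not assert inconsistency at a fixed positive fraction, and they do not contradict [3].

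Three questions remain open. The first is whether the error in Theorem 3 tends to infinity in probability for fixed $m^*$ and $h$. The second is whether a specially designed start can help in the logarithmic range of step sizes between Theorem 3 and Corollary 1. The third is how the thresholds change for other elliptical models, where we expect them to depend on the flatness of the density at its center.

## Appendix. Proofs

**Proof of Lemma 3.** Fix $k$ and $\mathcal A$. The quantity $2^{k/2}\sum_{Q\in\mathcal A}X_Q$ is the supremum of $\nu_n$ over the sums $\sum_Q\pm f_Q$, with $f_Q$ in the class defining $X_Q$. Each $f_Q$ is bounded by one and supported within distance $CR_k$ of $Q$. The supports have bounded overlap, so these sums are bounded by $C$ and satisfy $\bar nPf^2\le Cs2^k$. By (7) with $\eta=1$, applied to each cube, the supremum at sample size $\bar n$ has mean at most $Cs2^{k/2}$.

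Apply (6) at sample size $\bar n$ with
$$x=C_3\{s+\lambda^2+|k-k_0|+\log(2+b)\}.$$
Since $b\le1/R_k$, we have $x\le C(s+\log\bar n)\le Cs2^k$. The bound in (6) is thus at most $C2^{k/2}\sqrt{sx}$, which is (9).

At most $C^s$ connected sets of $s$ cubes contain a given cube. For large $C_3$, the sum of $9e^{-x}$ over these sets, over $s$, over the cube nearest to the origin and over $k$ is at most $Ce^{-\lambda^2}$. □

**Proof of Lemma 4.** Let $\mathbb W$ be the centered Gaussian process with covariance $\phi(0)\int f_1f_2\,dx$. The finite-dimensional laws of $\tilde\nu_n$ converge to those of $\mathbb W$ by Lindeberg's theorem. On bounded sets of $a$, (7) with $m=N$ gives asymptotic equicontinuity in $(a,H)$.

Let $a$ range over a unit cube at distance $b$ from the origin. By (6) and (7), $\sup|\tilde\nu_n(f_{a,H,p})|\le C\log(2+b)$ outside an event of probability $9(2+b)^{-v-1}$. These probabilities are summable over the cubes, uniformly in $n$. Hence the process $\tilde\nu_n(f_{a,H,p})/(1+\|a\|)$ converges weakly, in the supremum norm over all indices, to the tight Gaussian process $\mathbb W(f_{a,H,p})/(1+\|a\|)$.

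The support of a tight centered Gaussian law is the closure of its reproducing kernel Hilbert space [14]. That space contains the function $\phi(0)\int f_{a,H,p}\,g\,dx/(1+\|a\|)$, which is the covariance of the limit process with $\mathbb W(g)$. The portmanteau theorem now gives $\liminf\Pr(\Omega_n)>0$.

Along any subsequence, the event that $\Omega_n$ occurs infinitely often therefore has positive probability. It is invariant under finite permutations of the observations, so its probability is one by the Hewitt–Savage law. □
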